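\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Dreg}{D_{\mathrm{reg}}}

\begin{document}

\title{An Elementary Proof of the Distortion Limit for Polynomial Task-Based Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task-based quantizer passes analog measurements through a few coarse analog-to-digital converters (ADCs) in order to estimate a hidden variable. Temprana Alonso, Shirani, Bernardo, and Eldar stated that polynomial operators and delay elements allow such a system to reach the indirect distortion-rate function. We give a short proof that invokes neither a source coding theorem nor a polynomial approximation theorem. The analog functions come from one explicit formula, which separates a compact set from a closed set. We take the rate of $n_q$ ADCs with $\kappa$ levels to be $n_q\log_2\kappa$, and keep the original hypothesis that some constant estimate has finite expected distortion. This hypothesis suffices for bounded distortion, for any power of a norm, and for discrete measurements. For arbitrary sources and distortions, we show that the original statement is false, and prove it under a local integrability condition. That condition is also necessary whenever the measurement has a density.
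\end{abstract}

\section{Introduction}

The power drawn by an analog-to-digital converter (ADC) rises steeply with its resolution \cite{walden}, so many acquisition systems must work with a small number of coarse converters. Task-based quantization limits the resulting loss by designing the analog front end around the quantity that is to be estimated. This approach was developed for linear combiners in \cite{shlezinger}. In the related setting of receivers with one-bit ADCs, analog delay elements were studied in \cite{khalili} and polynomial operators in \cite{shirani}.

No front end can outperform an unconstrained encoder of the same rate, whose performance is given by the indirect distortion-rate function \cite{dobrushin,berger,witsenhausen}. The main theorem of Temprana Alonso, Shirani, Bernardo, and Eldar \cite[Theorem 1]{source} states that polynomial operators with delay elements meet this benchmark. Their argument builds on \cite{shirani}, and is the only one we know of. It takes a good code from the indirect source coding theorem, represents each bit by a signed distance to the boundaries of the encoder cells, and approximates these distances by polynomials, uniformly on compact sets. Two matters are left untreated: the probability carried by the boundaries, and the distortion incurred where the polynomials have the wrong sign.

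In this work, approximation is replaced by separation. A comparator sees only the sign of its input, so a rational function with a positive denominator serves as well as a polynomial. Rational functions can decay at infinity, and a finite sum of rational bumps separates any compact set from any disjoint closed set (Lemma~\ref{lem:sep}). This formula produces every bit of a codeword index. It also produces a flag that tells the decoder when to discard the index. Cell boundaries, distance functions, and the Weierstrass theorem thus drop out. On the coding side, a one-line covering estimate is enough, and no convexity or continuity of the distortion-rate function is needed. The whole proof rests on the law of large numbers, basic measure theory, and the chain rule for mutual information.

The statement in \cite{source} needs two corrections, both forced by the examples in Section~\ref{sec:ex}. Its rate $n_q$ is correct for one-bit ADCs, and must be $n_q\log\kappa$ for $\kappa$-level ADCs. In addition, some unbounded distortions require a local integrability condition. For discrete measurements we need no such condition, and for measurements with a density ours is necessary. In both classes, the proof therefore covers every instance of the original hypothesis in which the conclusion is true.

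Several ingredients are borrowed. The conditional distortion is that of Dobrushin and Tsybakov \cite{dobrushin}. The random covering argument, the constant fallback estimate, and the converse are classical \cite{shannon,gallager,berger}. Storing one block while converting the previous one follows \cite{khalili,source}. Separation by polynomials is a well-studied subject \cite{aab}, and we do not claim the existence of separators as new; Korda et al.\ \cite{korda} obtain them for two compact semialgebraic sets by approximating a distance function. Our bumps are a variant of inverse-distance weights \cite{shepard}.

\noindent\emph{Notation:} We write $[n]$ for $\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\mathbf{1}(\cdot)$ for an indicator. Bold letters stand for blocks of vectors. Logarithms are binary, and all sets and functions are Borel.

\section{Problem Formulation}

We use the model of \cite[Sections II and IV-A]{source}.

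\noindent\textbf{Task and Measurement Vectors:} The pairs $(S_j,X_j)\in\R^n\times\R^m$, $j\in[\ell]$, are independent copies of a pair $(S,X)$. Only the measurements $X_j$ are observed.

\noindent\textbf{Analog Processing Functions:} At time $j$, the front end evaluates $n_q\ge1$ real polynomials, of any degree, in the coordinates of $X_1,\dots,X_j$.

\noindent\textbf{ADC Module:} Each value enters its own ADC with $\kappa\ge2$ levels. An ADC with thresholds $-\infty=\tau_0<\tau_1<\dots<\tau_\kappa=\infty$ outputs $v$ when its input lies in $[\tau_v,\tau_{v+1})$. The polynomials and thresholds may vary with the ADC and with time. The rate of the module is
\[
R\triangleq n_q\log\kappa .
\]

\noindent\textbf{Digital Processing Function:} An arbitrary decoder maps the $n_q\ell$ ADC outputs to estimates $\widehat S_1,\dots,\widehat S_\ell\in\R^n$.

\noindent\textbf{Distortion Function:} Given $d:\R^n\times\R^n\to[0,\infty)$, define the conditional distortion $\rho(x,y)\triangleq\int d(s,y)\,P_{S|X}(ds|x)$. The law of $S_j$ given all the measurements is $P_{S|X}(\cdot|X_j)$. Hence the distortion of a system is
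\begin{equation}\label{eq:dist}
d_\ell\triangleq\frac1\ell\sum_{j=1}^\ell\E\, d(S_j,\widehat S_j)=\frac1\ell\sum_{j=1}^\ell\E\,\rho(X_j,\widehat S_j).
\end{equation}

\noindent\textbf{System Objective:} Let $d_\ell^*$ be the infimum of $d_\ell$ over all systems. We compare it with the indirect distortion-rate function
\begin{equation}\label{eq:D}
D(R)\triangleq\inf_{P_{Y|X}:\ I(X;Y)\le R}\E\,\rho(X,Y).
\end{equation}
Here $\E\,\rho(X,Y)=\E\,d(S,Y)$ under the Markov chain $S\leftrightarrow X\leftrightarrow Y$. We write infima because minima need not exist, as $d(s,y)=e^{-|y|}$ shows.

\section{Two Illustrative Examples}\label{sec:ex}

The claim in \cite[Theorem 1]{source} is that $d_\ell^*\to D(n_q)$ whenever
\begin{equation}\label{eq:ref}
d_0\triangleq\E\,d(S,s_0)<\infty\quad\text{for some }s_0\in\R^n.
\end{equation}
(The hypothesis is printed there with ``$\le\infty$'', but the proof uses finiteness.) The following scenarios explain our two corrections. Neither is used in the proof of Theorem~\ref{th:main}.

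\subsubsection{Scenario 1. Multi-Level ADCs}
Let $S=X$ be uniform on $\{0,1,2,3\}$, with Hamming distortion, $n_q=1$, and $\kappa=4$. The ADC can read $S$ exactly, so $d_\ell^*=0$, whereas $D(1)>0$ by Fano's inequality. The rate must therefore account for $\kappa$.

\subsubsection{Scenario 2. Unbounded Distortion}
Let $n_q=1$ and $\kappa=2$. Let $X$ be uniform on $(0,1)$, list the rationals of $(0,1)$ as $q_1,q_2,\dots$, and set
\[
S=\sum_{i\ge1}\frac{\mathbf{1}(|X-q_i|<2^{-i-2})}{|X-q_i|},\qquad d(s,y)=s^2y^2+(1-y)^2 .
\]
The probabilities of the events in the sum add up to at most $1/2$. Thus $P(S\ne0)\le1/2$, and $S$ is almost surely finite by the Borel--Cantelli lemma. Condition \eqref{eq:ref} holds with $s_0=0$ and $d_0=1$. The binary estimate $Y=\mathbf{1}(S=0)$ shows that $D(1)\le1/2$.

On the other hand, every open subinterval of $(0,1)$ contains some $q_i$, so $\rho(\cdot,y)$ has infinite integral over it for every $y\neq0$. By Proposition~\ref{prop:nec} below, this forces $d_\ell^*=1$ for all $\ell$. Thus \eqref{eq:ref} alone is insufficient, even for a one-bit ADC and a polynomial distortion function.

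\section{Fundamental Performance Limits}

\subsection{Polynomial Operators with Delay Elements}

The next definition isolates the obstruction in Scenario 2.

\begin{Definition}[\textbf{Regular Test Channel}]
A pair $(x,y)$ is regular if $\rho(\cdot,y)$ is $P_X$-integrable on some open ball containing $x$. A test channel $P_{Y|X}$ is regular if $(X,Y)$ is almost surely regular. The infimum \eqref{eq:D} restricted to regular test channels is denoted by $\Dreg(R)$.
\end{Definition}

Balls with rational centers and radii suffice here, so the regular pairs form a Borel set. Under \eqref{eq:ref}, the choice $Y=s_0$ gives $\Dreg(R)\le d_0<\infty$.

\begin{Theorem}\label{th:main}
Assume \eqref{eq:ref}, and let $R=n_q\log\kappa$. Then
\begin{equation}\label{eq:bounds}
D(R)\le\liminf_{\ell\to\infty}d_\ell^*\le\limsup_{\ell\to\infty}d_\ell^*\le\Dreg(R).
\end{equation}
If $\Dreg(R)=D(R)$, or if $X$ is discrete, then
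\begin{equation}\label{eq:main}
\lim_{\ell\to\infty}d_\ell^*=D(R).
\end{equation}
\end{Theorem}

In the usual settings every pair is regular, so \eqref{eq:main} requires nothing beyond \eqref{eq:ref}. This is the case when $\E\,d(S,y)<\infty$ for all $y$. That includes every bounded $d$. It also includes squared error and every other power of a norm, since $\|s-y\|^p\le2^p(\|s-s_0\|^p+\|s_0-y\|^p)$ for $p>0$. Every pair is also regular when $X=S$ and $d$ is continuous.

Achievability is proved in three steps. First, a random codebook yields disjoint compact sets of measurement blocks, which carry almost all the probability and are each served well by one codeword. Second, separating polynomials make the ADCs output the index of the set, together with a flag that is raised only on or very near these sets. Third, each block is converted one frame after it arrives. Appendix~\ref{app:main} contains the full argument and the converse.

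\subsection{Necessity of the Regularity Condition}

\begin{Proposition}\label{prop:nec}
Assume \eqref{eq:ref}, and let $X$ have a density on $\R^m$. Then $d_\ell^*\ge\Dreg(R)$ for every $\ell$. Consequently $d_\ell^*\to\Dreg(R)$, and \eqref{eq:main} holds if and only if $\Dreg(R)=D(R)$.
\end{Proposition}

The reason is that the ADC outputs are almost surely locally constant in the measurements; see Appendix~\ref{app:nec}. In Scenario 2, a regular test channel has $Y=0$ almost surely, so $\Dreg(1)=1$. We make no claim of necessity for measurements without a density.

\section{Conclusions}

The distortion limit of \cite{source} follows from a covering estimate and one explicit separating polynomial. Given a constant estimate of finite expected distortion, the limit equals $D(n_q\log\kappa)$ if the measurement is discrete, or if regular test channels suffice in \eqref{eq:D}. For measurements with a density, the latter condition cannot be weakened. As in \cite{source}, no bound is placed on the degrees of the polynomials.

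\appendices

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\begin{Lemma}\label{lem:sep}
Let $\cK,\cF\subset\R^N$ be disjoint, with $\cK$ compact and $\cF$ closed. Then some polynomial is positive on $\cK$ and negative on $\cF$.
\end{Lemma}

\begin{proof}
If either set is empty, take a constant. Otherwise, let $2r>0$ be the distance between them. Cover $\cK$ by open balls of radius $r$ with centers $a_1,\dots,a_t\in\cK$, and put
\[
\varphi(x)=\sum_{i=1}^t\left(\frac{2r^2}{r^2+|x-a_i|^2}\right)^{t}-1 .
\]
On $\cK$, one summand exceeds $1$, so $\varphi>0$. On $\cF$, we have $\varphi\le t(2/5)^t-1<0$. Multiplying by $\prod_i(r^2+|x-a_i|^2)^t$ gives a polynomial with the same sign.
\end{proof}

For one-bit ADCs, this is all we need. Further levels are added one at a time.

\begin{Lemma}\label{lem:levels}
Let $\cC_0,\dots,\cC_{\kappa-1}\subset\R^N$ be disjoint compact sets. There are a polynomial $f$ and thresholds $-\infty=\tau_0<\dots<\tau_\kappa=\infty$ such that $\tau_v<f<\tau_{v+1}$ on $\cC_v$ for every $v$.
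\end{Lemma}

\begin{proof}
The case $\kappa=2$ is Lemma~\ref{lem:sep}. Suppose $f$ works for $\kappa$ sets with union $\cC$, and a set $\cC_\kappa$ is added. Reset $\tau_\kappa$ to a finite value above $\tau_{\kappa-1}$ and above $f$ on $\cC$. By Lemma~\ref{lem:sep} and scaling, some polynomial $g$ has $g>0$ on $\cC_\kappa$ and $-1\le g<0$ on $\cC$. As $t\to\infty$, $(1+g)^t$ tends uniformly to $\infty$ on $\cC_\kappa$ and to $0$ on $\cC$. Hence $f+(1+g)^t$ works for large $t$.
\end{proof}

\noindent\textit{Proof of Achievability:}
Fix $\epsilon>0$ and a regular test channel with $I(X;Y)\le R$ and $\Delta\triangleq\E\,\rho(X,Y)<\infty$. For blocks of length $k$, write
\[
\mu=P_X^{\otimes k},\qquad \nu=P_Y^{\otimes k},\qquad \rho_k(\bx,\by)=\frac1k\sum_{j=1}^k\rho(x_j,y_j),\qquad \bs_0=(s_0,\dots,s_0).
\]
Let $T=\lceil(1+\epsilon)k\rceil$. In $T$ time slots, the ADCs output one of $M=2^{RT}$ words $w\in\{0,\dots,\kappa-1\}^{n_qT}$. Put $\Lambda=2^{(1+\epsilon/2)kR}$, so that $M/\Lambda\to\infty$ as $k\to\infty$.

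\smallskip
\noindent\textbf{Step 1 (Covering).}
Since $I(X;Y)$ is finite, $P_{XY}$ has a density $\lambda$ with respect to $P_X\otimes P_Y$, and $\log\lambda(X,Y)$ is integrable with mean $I(X;Y)\le R$. Let
\[
\cG=\Big\{(\bx,\by):\ \text{every }(x_j,y_j)\text{ is regular},\ \ \rho_k(\bx,\by)\le\Delta+\epsilon,\ \ \prod_j\lambda(x_j,y_j)\le\Lambda\Big\}.
\]
By the law of large numbers, $P_{XY}^{\otimes k}(\cG)\to1$. Let $\alpha(\bx)\in[0,1]$ be the conditional probability of $\cG$ given $\bx$ under this law. Then $\int\alpha\,d\mu\to1$, and the bound on the density gives $\nu\{\by:(\bx,\by)\in\cG\}\ge\alpha(\bx)/\Lambda$ for $\mu$-almost every $\bx$.

Draw one codeword $\bc_w$ for each word $w$, independently from $\nu$. Call $\bx$ covered if $(\bx,\bc_w)\in\cG$ for some $w$. This happens with probability at least
\[
1-e^{-\alpha(\bx)M/\Lambda}\ \ge\ \alpha(\bx)\,\big(1-e^{-M/\Lambda}\big),
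\]
by concavity. Integrating over $\bx$, we can fix a codebook for each $k$ so that the $\mu$-measure of the covered set tends to $1$.

Assign each covered block to the first word that covers it. By inner regularity of $\mu$, the blocks assigned to $w$ contain a compact set $\cK_w$ that misses at most $1/(kM)$ of their measure. The sets $\cK_w$ are disjoint, and their union $\cK$ satisfies $\mu(\cK)\to1$. By \eqref{eq:ref} and the law of large numbers in $L^1$,
\begin{equation}\label{eq:fallback}
\int_{\cK^c}\rho_k(\bx,\bs_0)\,d\mu\ \le\ d_0\,\mu(\cK^c)+\int|\rho_k(\bx,\bs_0)-d_0|\,d\mu\ \le\ \epsilon
\end{equation}
for all large $k$. Fix such a $k\ge2/\epsilon$.

\smallskip
\noindent\textbf{Step 2 (Separation).}
For each position $i\in[n_qT]$, apply Lemma~\ref{lem:levels} to the sets $\cC_v=\bigcup_{w:\,w_i=v}\cK_w$. With the resulting polynomials and thresholds, the ADCs output $w$ on $\cK_w$. The inequalities in the lemma are strict, so they also output $w$ on an open set $\cU_w\supset\cK_w$.

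By regularity, each point of $\cK_w$ lies in a product of open balls on which $\rho_k(\cdot,\bc_w)$ is $\mu$-integrable, and finitely many such products cover $\cK_w$. The $\delta$-neighborhoods of $\cK_w$ lie in their union for small $\delta$, and decrease to $\cK_w$. By dominated convergence, we may therefore shrink $\cU_w$ so that
\begin{equation}\label{eq:margin}
\int_{\cU_w\setminus\cK_w}\rho_k(\bx,\bc_w)\,d\mu\le\frac{\epsilon}{M}.
\end{equation}

Lemma~\ref{lem:sep} now gives a flag polynomial $h$ with
\[
\cK\subset\{h\ge0\}\subset\bigcup_w\cU_w .
\]
One extra time slot, with a threshold at zero, tells the decoder whether $h\ge0$. If so, the decoder outputs the codeword of the word it received. Otherwise it outputs $\bs_0$. On $\cK$, the conditional distortion is at most $\Delta+\epsilon$. Off $\cK$, either the output is $\bs_0$, or the block lies in some $\cU_w\setminus\cK_w$ and the output is $\bc_w$. By \eqref{eq:fallback} and \eqref{eq:margin}, the expected distortion per sample of the block is at most $\Delta+3\epsilon$.

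\smallskip
\noindent\textbf{Step 3 (Delay).}
Divide time into frames of $T+1$ slots. In each complete frame after the first, apply Step 2 to the first $k$ measurements of the preceding frame. This uses only past measurements. Estimate all remaining samples by $s_0$. As $\ell\to\infty$, the fraction of samples handled by Step 2 tends to
\[
\frac{k}{T+1}\ge\frac{k}{(1+\epsilon)k+2}\ge1-2\epsilon .
\]
Hence $\limsup_\ell d_\ell^*\le\Delta+3\epsilon+2\epsilon d_0$. Letting $\epsilon\to0$ and taking the infimum over test channels gives the upper bound in \eqref{eq:bounds}.

If $X$ is discrete, the test channel need not be regular. Omit regularity from the definition of $\cG$, choose the sets $\cK_w$ finite, and take $\cU_w=\cK_w$ and $h(\bx)=-\prod_{\mathbf{a}\in\cK}|\bx-\mathbf{a}|^2$. Then $\{h\ge0\}=\cK$, and the same estimates give $\limsup_\ell d_\ell^*\le D(R)$.

\medskip
\noindent\textit{Proof of Converse:}
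In any system, $\widehat{\mathbf S}=(\widehat S_1,\dots,\widehat S_\ell)$ takes at most $2^{\ell R}$ values. Let $J$ be uniform on $[\ell]$ and independent of everything else. Then $X_J$ has law $P_X$ and is independent of $J$. Since the $X_j$ are independent,
\[
I(X_J;\widehat S_J)\le I(X_J;\widehat{\mathbf S},J)=\frac1\ell\sum_{j=1}^\ell I(X_j;\widehat{\mathbf S})\le\frac1\ell I(X_1,\dots,X_\ell;\widehat{\mathbf S})\le R .
\]
By \eqref{eq:dist}, $d_\ell=\E\,\rho(X_J,\widehat S_J)\ge D(R)$. \qed

\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}

Consider a system with $d_\ell<\infty$. The zero set of a nonzero polynomial is Lebesgue-null. Hence each analog polynomial is either constant or almost surely different from all its thresholds. Almost every realization $(x_1,\dots,x_\ell)$ therefore lies in a product of open balls $\cB_1\times\dots\times\cB_\ell$ on which all ADC outputs are constant. Almost surely each $x_i$ also lies in the support of $P_X$, so that $P_X(\cB_i)>0$. If $y$ is the value of $\widehat S_j$ on this product, then
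\[
\prod_{i\ne j}P_X(\cB_i)\int_{\cB_j}\rho(x,y)\,P_X(dx)\ \le\ \E\,\rho(X_j,\widehat S_j)<\infty ,
\]
so $(x_j,y)$ is regular. The test channel from $X_J$ to $\widehat S_J$ in the converse above is thus regular, and $d_\ell\ge\Dreg(R)$. The remaining assertions follow from \eqref{eq:bounds}. \qed

\end{document}
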